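# Optimal On-Tree Verification Is Possible Exactly on Conflict-Free Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier for speculative tree decoding should preserve the target distribution while accepting as many draft tokens as possible. Layer Verification (LV; Cha et al., 2026) is lossless on every tree. With an exact single-step solver, it maximizes the expected acceptance length on two shapes: a chain and a single layer. We determine all shapes on which such a guarantee is possible, among static trees whose nodes hold top-ranked or sampled draft tokens. The answer is one forbidden pattern, which we call a *conflict*. On a conflict-free tree, our **Relay Verification (RV)**, equipped with an explicit linear program, maximizes the per-round expected acceptance length for every pair of models, using only probabilities on the drafted tree. On any other tree, once the vocabulary $\Sigma$ is large enough, no verifier with that information is always optimal, and exact optimality requires $\Omega(|\Sigma|)$ additional target evaluations. RV is lossless on all these trees with any lossless single-step verifier. On fully sampled trees it never does worse than LV with the same single-step verifier, and the gain can approach a factor equal to the depth.

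## 1. Introduction

Speculative decoding (Leviathan et al., 2023) shortens autoregressive generation by letting a small model draft several tokens, which the target model then scores in one forward pass. When the draft is a tree, a verification rule chooses a drafted path and appends one corrected token. The rule must be *lossless*: the generated text must follow the target distribution. Subject to this, it should maximize the expected length of the accepted path.

Two shapes of sampled drafts are well understood. For a single layer of candidates, the best rule solves an optimal transport problem (Sun et al., 2023; Thomas & Pal, 2026). For a single chain, Block Verification (BV) is optimal (Sun et al., 2025). Cha et al. (2026) connect these cases through Layer Verification (LV), which lifts any single-step verifier to trees. Their main theorem says that LV is lossless, and they observe that it inherits both optimality results. UniVer (Weng et al., 2026) is another lossless tree verifier. It is optimal at each node given the weight assigned to that node, and its authors leave open how to construct a better rule.

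These results do not say on which trees an optimal verifier exists. The difficulty is that a verifier sees the target only at the drafted prefixes, whereas losslessness constrains its average over all trees that could have been drafted.

We answer this question for static trees with fixed (top-ranked) and sampled nodes. This class contains deterministic top-$k$ trees and all three sampling schemes listed by Cha et al.: with replacement, without replacement, and almost-greedy. Our contributions are as follows.

- We introduce **Relay Verification (RV)**, a lossless lifting of any lossless single-step verifier. On fully sampled trees, it accepts every node with at least the probability that LV does (Thm. 4.2). At depth $H$, the ratio of expected acceptance lengths can approach $H$ (Prop. 5.1).
- We prove that RV with a suitable single-step verifier is exactly optimal on every *conflict-free* tree, even against verifiers that know the whole target (Thm. 4.3(a)). These trees include almost-greedy trees of any depth and width whose sampled nodes are leaves.
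- We prove the converse. For every tree with a conflict and every large enough vocabulary, no verifier restricted to on-tree probabilities is optimal for all targets (Thm. 4.3(b)).

### 1.1. Significance of Studying the Tree Configuration

The classification shows where to look for optimal verifiers. The fully sampled multi-chain, tapered and complete trees of Cha et al. have conflicts once their depth and branching are at least two. On them, every verifier is beaten by another one for some pair of models. On conflict-free trees a best verifier exists, but LV and UniVer need not be that verifier. Reaching the optimum can even require violating the hypothesis of LV's losslessness theorem (Sec. 5.2).

## 2. Overview of Problem Settings

**Strings and Models.** We fix a context and omit it from the notation. The vocabulary $\Sigma$ is finite and ordered. The draft and target models assign *rows* $p_y,q_y$, which are distributions on $\Sigma$, to each string $y$. A string *extends* each of its prefixes, including itself. If $y'$ extends $y$, then $q(y'\mid y)$ is the probability that the target continues $y$ to $y'$. We write $q(y)=q(y\mid\varnothing)$.

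**Configurations.** A configuration $\mathcal T$ is a rooted tree with $N$ nodes and depth $H$, whose non-root nodes are labelled *fixed* or *sampled*. We assume $|\Sigma|\ge N$. Node $v$ carries a string $Y_v$, and the root $0$ carries $\varnothing$. Each child appends one token to its parent's string.

If $v$ has $f$ fixed children, they receive the $f$ most likely tokens of $p_{Y_v}$, with ties broken by the order on $\Sigma$. The sampled children draw from the renormalized remainder of that row, with or without replacement as the configuration specifies. If no mass remains, a draw returns the first token unused by its siblings. Different parents use independent randomness. *Almost-greedy* drafting (Hu et al., 2025) is the case in which every non-leaf node has exactly one sampled child.

**Verifiers.** A string is *drafted* if some node carries it. A verifier returns a drafted string $y$, of length $t_{\mathsf{out}}$, and a corrected token $z$. The prefixes of $y$ are said to be *accepted*. The verifier is *lossless for* $(p,q)$ if continuing $yz$ with the target to length $H+1$ gives a string with law $q$. It is *lossless* if this holds for all $(p,q)$. As in Cha et al., the target of later rounds is not modified.

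A verifier may know all of $p$, and it accesses $q$ by reading rows. It is *on-tree* if it reads only the rows $q_{Y_v}$, which one forward pass supplies. Our benchmark places no restriction on information:
$$\mathsf{OPT}(p,q):=\max\{\mathbb E[t_{\mathsf{out}}]:\text{ the output rule is lossless for }(p,q)\}.$$

## 3. Exit Perspective on Draft Trees

### 3.1. Contracting Fixed Nodes

Let $v$ be the root or a sampled node. Its *skeleton* $K_v$ is the set of strings carried by $v$ and by the descendants reached from $v$ through fixed nodes only. This set is determined by $Y_v$. Define the *exits* of $v$ and their probabilities by
$$\Omega_v:=\{yz: y\in K_v,\ z\in\Sigma,\ yz\notin K_v\},\qquad Q_v(\omega):=q(\omega\mid Y_v).$$
Every continuation of $Y_v$ passes through exactly one exit. Hence $Q_v$ is a distribution, and it is computable from on-tree rows. For a deterministic tree, this is the exit law of Hu et al. (2026).

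The *contracted tree* consists of the root and the sampled nodes, each sampled node being attached to its nearest proper ancestor among them. Let $\mathsf{Ch}[v]$ and $\mathcal L_t$ denote its children and layers. Sampled nodes avoid the tokens of their fixed siblings, so $Y_w\in\Omega_v$ for $w\in\mathsf{Ch}[v]$. We can therefore treat exits as tokens, and we call $(Y_w)_{w\in\mathsf{Ch}[v]}$ the *candidates* of $v$. Contraction leaves a fully sampled tree unchanged.

Let $\mathcal F_t$ be generated by the strings in layers $0,\dots,t$ of the contracted tree. Given $\mathcal F_t$, the candidate tuples of different nodes of $\mathcal L_t$ are independent.

### 3.2. Conflicts

**Definition 3.1 (Conflict).** Let $u,w$ be distinct sampled nodes of $\mathcal T$, neither an ancestor of the other, and let $u$ be a non-leaf. They form a *conflict* if at least one of the following holds in $\mathcal T$:

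- **(C1)** $w$ is a sibling of $u$;
- **(C2)** $w$ is a non-leaf;
- **(C3)** $u$ has a sampled proper descendant.

A *broom* is a path from the root whose last node has any number of leaf children. A fully sampled tree is conflict-free exactly when it is a broom, since otherwise its first branching node gives a (C1) conflict.

In any conflict-free configuration, the absence of (C3) makes the contracted tree a broom. We write its path as $0=u_0,u_1,\dots,u_r$, where all children of $u_r$ are leaves of the contracted tree. By (C2), at most one of these children is a non-leaf of $\mathcal T$. If it exists, we call it $d$. By (C1), $d$ has no sampled sibling in $\mathcal T$.

## 4. Relay Verification

RV runs on the contracted tree. It keeps the backward stage of LV and changes how the scores are produced.

### 4.1. Backward Sampling Stage

For scores $\mathsf b_v\ge0$ and $v\in\mathcal L_t$, let
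$$\mathsf{flow}_v(\omega):=\mathbb E\Big[\sum_{w\in\mathsf{Ch}[v]}\mathsf b_w\mathbb 1[Y_w=\omega]\ \Big|\ \mathcal F_t\Big],\qquad \Phi_t:=\sum_{v\in\mathcal L_t}|\mathsf{flow}_v|,$$
where $|\cdot|$ denotes total mass. The following is the condition of Cha et al. (their Assum. 4.2 and F.3), with exits in place of tokens.

**Assumption 4.1.** We have $\mathsf b_0=1$. The scores of $\mathcal L_t$ are $\mathcal F_t$-measurable and sum to at most one, and $\mathsf{flow}_v\le\mathsf b_vQ_v$ for every $v$.

The backward stage visits the layers from deepest to shallowest. At layer $t$ it stops with the pair $(v_{\mathsf{out}},\omega_{\mathsf{out}})=(v,\omega)$ with probability
$$\frac{\mathsf b_vQ_v(\omega)-\mathsf{flow}_v(\omega)}{1-\Phi_t}\qquad(v\in\mathcal L_t,\ \omega\in\Omega_v),\tag{1}$$
and otherwise moves up. It outputs $\omega_{\mathsf{out}}$, whose last token is the corrected token.

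### 4.2. Forward Scoring Stage with a Relay

We use a single-step verifier $S$ in flow form. It receives the law of a candidate tuple and a measure $c$ with $|c|\le1$. It returns functions $\alpha_w\ge0$ of the tuple such that
$$\sum_w\alpha_w\le1,\qquad \varphi(\omega):=\mathbb E\sum_w\alpha_w\mathbb 1[Y_w=\omega]\le c(\omega).$$
Any lossless single-step verifier gives such a rule if the missing mass $1-|c|$ is placed on a dummy token (Cha et al., Appx. E.2). As in their Alg. 1, equal candidates share their acceptance probability equally. We call $S$ *exact* if it maximizes $|\varphi|$.

LV divides a unit of draft-side capacity among the non-leaf nodes of a layer. Whatever a node fails to use is lost. RV passes that capacity to the next node, which spends it on target mass that LV left uncovered.

**Algorithm 1 (Forward stage of RV).** Set $\mathsf a_0=\mathsf b_0=1$. For each layer in turn, list its non-leaf nodes as $v_1,\dots,v_k$. Put $A=\sum_j\mathsf a_{v_j}$ and $\lambda_j=\mathsf a_{v_j}/A$, with $\lambda_j=1/k$ if $A=0$. Set $W_1=\mu_1=0$. For $j=1,\dots,k$, writing $v=v_j$:

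1. Call $S$ with target $AQ_v$ to obtain $(\alpha,\varphi)$. Set $\mathsf a_w=\lambda_j\alpha_w$ for $w\in\mathsf{Ch}[v]$.
2. Let $\rho=\mathsf b_vQ_v-\lambda_j\varphi$. Call $S$ with target $\rho/\max\{\mu_j,|\rho|\}$, where $0/0=0$, to obtain $(\alpha',\varphi')$.
3. Set $\mathsf b_w=\mathsf a_w+W_j\alpha'_w$ and $\mathsf{flow}_v=\lambda_j\varphi+\mu_j\varphi'$.
4. Set $W_{j+1}=W_j+\lambda_j-\sum_{w\in\mathsf{Ch}[v]}\mathsf b_w$ and $\mu_{j+1}=\mu_j+\lambda_j-|\mathsf{flow}_v|$.

Step 1 alone is the forward stage of LV, whose scores are $\mathsf a$. The relayed capacity is $W_j$, and $\mu_j$ is its conditional mean.

**Theorem 4.2 (Losslessness and Dominance).** *For every configuration and every single-step verifier $S$ as above, RV is a lossless on-tree verifier. If the configuration is fully sampled, then for every $(p,q)$, RV accepts each node with at least the probability that LV with the same $S$ does. In particular, its acceptance length stochastically dominates that of LV. (Proof in Appx. C.)*

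With fixed nodes, the same proof gives dominance over LV run on the contracted tree. It gives dominance over the original LV if RV skips the contraction.

### 4.3. Optimality and Its Limits

On a conflict-free configuration, each contracted layer has at most one non-leaf node, so the relay is idle. The gain over LV then comes from contraction, which lets sampled nodes at different depths compete in a single flow problem.

Let $S^\star$ be an exact single-step verifier with one tie-breaking rule. At $u_r$, if $d$ exists, it uses a maximum flow that satisfies
$$\varphi(\omega)=\min\{\Pr[Y_d=\omega\mid Y_{u_r}],\ c(\omega)\}\quad\text{for every possible value }\omega\text{ of }Y_d.\tag{2}$$
Appx. D.1 shows that this flow exists and is found by a linear program with $O(sN^2|\Sigma|^{s+1})$ variables and constraints. Here $s=1$ for with-replacement and almost-greedy drafting. Otherwise $s$ is the largest number of siblings drawn without replacement.

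**Theorem 4.3 (Classification).** *Let $\mathcal T$ be a configuration with $N$ nodes.*

*(a) If $\mathcal T$ is conflict-free, then RV with $S^\star$ attains $\mathsf{OPT}(p,q)$ for every $(p,q)$.*

*(b) If $\mathcal T$ has a conflict and $|\Sigma|\ge5N+3$, the following hold.*

1. *There are a draft model $p$ and a constant $\delta(N)>0$ such that every lossless on-tree verifier falls at least $\delta(N)$ below $\mathsf{OPT}(p,q)$ for some $q$. Another lossless on-tree verifier attains $\mathsf{OPT}(p,q)$ for that pair.*
2. *There is a draft model for which any verifier that is lossless and optimal for all targets reads, for some target, $\Omega(|\Sigma|)$ off-tree rows in expectation, as $|\Sigma|\to\infty$ with $N$ fixed.*

*(Proofs in Appx. D and E.)*

**Remark.** For fully sampled trees, the theorem says that LV with an exact single-step verifier is optimal on brooms. For large vocabularies, no on-tree verifier is always optimal on any other shape.

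## 5. Separating Examples

### 5.1. Gain from the Relay

**Proposition 5.1.** *Fix $H\ge2$, a rational $\theta\in(0,1)$ and an exact $S$. There are model pairs on $K$ i.i.d. chains of depth $H$ for which LV has $\mathbb E[t_{\mathsf{out}}]\le1+(H-1)\theta$, while RV has $\mathbb E[t_{\mathsf{out}}]\to H$ as $K\to\infty$. (Proof in Appx. F.)*

The ratio thus approaches $H$. No larger ratio is possible on a fully sampled tree, because LV with an exact $S$ maximizes $\Pr[t_{\mathsf{out}}\ge1]$.

### 5.2. Gain from Contraction

Let the root have a fixed child $u$ with token $a$ and a sampled leaf $w$, and let $u$ have one sampled child. This four-node almost-greedy configuration is conflict-free. Let both sampled tokens be uniform on $\{1,2\}$, and take
$$q(a)=\tfrac34,\quad q(1)=\tfrac14,\quad q_a(1)=\tfrac23,\quad q_a(a)=\tfrac13.$$
An optimal rule accepts $a1$ if it is drafted, otherwise accepts $1$ if it is drafted, and otherwise accepts $a$ with corrected token $a$. It accepts each of $a$, $1$ and $a1$ with its full target probability, so $\mathsf{OPT}=3/2$.

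Now suppose that a verifier's inclusion probabilities satisfy Assum. 4.1 on the *uncontracted* tree. To accept $1$ with probability $1/4$, it needs $\mathsf b_u\le1/2$ when $Y_w=1$. It then accepts $a1$ with probability at most $\frac12\cdot\frac13+\frac12\cdot\frac12=\frac5{12}$, so it is suboptimal. Both UniVer and LV with an exact $S$ obtain $17/12$. Hence the condition of Cha et al., which they describe as holding for every lossless verifier, is sufficient but not necessary.

The gap can grow with depth. Put $\eta=H^{-1/2}$, $q(a)=\eta$, $q(1)=1-\eta$ and $q_a(1)=1$. Let $w$ draw $1$ with probability $1-\eta$, and let the child of $u$ draw $1$ with probability $\eta$. Below that child attach a chain of $H-2$ fixed nodes, which the target follows surely. The configuration is still conflict-free.

Accepting the long path whenever it is drafted gives $\mathsf{OPT}\ge\eta H=\sqrt H$. UniVer and LV with an exact $S$ accept $w$ whenever $Y_w=1$. They therefore accept $a1$ with probability at most $\eta^2$, and have $\mathbb E[t_{\mathsf{out}}]\le2$.

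## 6. Conclusion

Among static trees with fixed and sampled nodes, and for large enough vocabularies, an always-optimal on-tree verifier exists exactly when the tree has no conflict. RV supplies that verifier by contracting the fixed nodes. On fully sampled trees with conflicts, where no best verifier exists, the relay still gives a lifting that is never worse than LV.

## References

Alaei, S., Fu, H., Haghpanah, N., Hartline, J., and Malekian, A. Bayesian optimal auctions via multi- to single-agent reduction. *ACM EC*, 2012.

Border, K. C. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

Cha, J., Cho, H., and Yun, C. Layer verification accelerates speculative tree decoding. *ICML Workshop on Resource-Adaptive Foundation Model Inference*, 2026.

Hu, S., Ren, X., Lu, Z., and Zhou, P. Where draft trees lose target mass: Exit-guided speculative decoding. arXiv:2610.11750, 2026.

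Hu, Z., et al. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.

Jeon, W., et al. Recursive speculative decoding: Accelerating LLM inference via sampling without replacement. *ICLR Workshop on LLM Agents*, 2024.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.

Lin, Y., Sheng, J., Cai, Q., and Zhou, F. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, 2026.

Sun, Z., et al. SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*, 2023.

Sun, Z., et al. Block verification accelerates speculative decoding. *ICLR*, 2025.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Thomas, R. K. and Pal, A. Global resolution: Optimal multi-draft speculative sampling via convex optimization. *ICLR*, 2026.

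Weng, Y., et al. Traversal verification for speculative tree decoding. *NeurIPS*, 2025.

Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

## A. Limitations

Our results concern the acceptance length of one round, and we report no experiments. RV calls the single-step verifier twice per non-leaf node, and the second calls within a layer are sequential. Like LV, it needs the flows of that verifier. The program for $S^\star$ has polynomial size for fixed $s$, but is large unless the draft rows are truncated. The gap $\delta(N)$ is small and has not been optimized. Trees whose shape depends on the sampled tokens are outside the classification.

## B. Related Work

**Optimality results.** Thomas et al. (2026) describe the full-information optimum for i.i.d. chains by a linear program. They prove that BV attains it on one chain, and find that off-path information can help with several. Lemma C.1 is a form of their target-matching constraint, and the path step of Appx. D.2 is the BV argument. Hu et al. (2026) identify the optimum for deterministic trees. Thm. 4.3(a) contains the chain, single-layer and deterministic cases. Lin et al. (2026) state an optimality result for several chains, but within conditionally independent couplings and with a modified target in later rounds, which is a different benchmark.

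**Ingredients of RV.** The backward stage and the multipliers $\lambda_j$ are due to Cha et al. (2026). Trying a new candidate after a rejection is the principle of recursive rejection sampling (Jeon et al., 2024) and Traversal Verification (Weng et al., 2025). The relay applies it to the residual capacities of LV across a layer. The program in Appx. D.1 is the token-passing formulation that Alaei et al. (2012) gave for the allocation problem of Border (1991).

## C. Proofs for Relay Verification

For any verifier, let $m(y)$ be the probability that $y$ is accepted. Let $n(y,z)$ be the probability that $y$ is accepted and the output extends $yz$. Then $\mathbb E[t_{\mathsf{out}}]=\sum_{y\ne\varnothing}m(y)$.

**Lemma C.1.** *A verifier is lossless for $(p,q)$ if and only if $n(y,z)=m(y)q_y(z)$ for all $z$ and all $y$ of length at most $H$. In that case,*
$$m(y')\le m(y)\,q(y'\mid y)\quad\text{whenever }y'\text{ extends }y.\tag{3}$$

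*Proof.* Let $Z$ be the completed output. If $Z$ extends $y$ but $y$ is not accepted, the token after $y$ is a fresh target sample. Therefore
$$\Pr[Z\text{ extends }yz]=n(y,z)+\big(\Pr[Z\text{ extends }y]-m(y)\big)q_y(z).$$
This gives the equivalence. Iterating $m(yz)\le n(y,z)$ gives (3). ∎

**Lemma C.2.** *Under Assum. 4.1, the backward stage is lossless. A node $v\in\mathcal L_t$ lies on the path to $v_{\mathsf{out}}$ with probability $\mathsf b_v$ given $\mathcal F_t$, and*
$$m(y)=\mathbb E\sum_v\mathsf b_v\,\mathbb 1[y\in K_v]\,q(y\mid Y_v).\tag{4}$$

*Proof.* Write $B_t=\sum_{v\in\mathcal L_t}\mathsf b_v$. The numerators in (1) are nonnegative and sum to $B_t-\Phi_t\le1-\Phi_t$, with equality at the root.

We claim that the sweep reaches layer $t$ with probability $1-\Phi_t$ given $\mathcal F_t$. This holds at the deepest layer, where $\Phi_t=0$. If it holds at $t$, the sweep passes layer $t$ with conditional probability $1-B_t$, whose mean given $\mathcal F_{t-1}$ is $1-\Phi_{t-1}$. This proves the claim. In particular, a zero denominator is almost surely never used. Given $\mathcal F_t$, the sweep stops at $(v,\omega)$ with probability $\mathsf b_vQ_v(\omega)-\mathsf{flow}_v(\omega)$.

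For $v$ on the path to $v_{\mathsf{out}}$, define its *successor* as the string of the next contracted node on that path, or as $\omega_{\mathsf{out}}$ if $v=v_{\mathsf{out}}$. Suppose inductively that each $w\in\mathcal L_{t+1}$ is on the path with probability $\mathsf b_w$ given $\mathcal F_{t+1}$. The children of $v$ then contribute $\mathsf{flow}_v(\omega)$, so
$$\Pr[v\text{ is on the path with successor }\omega\mid\mathcal F_t]=\mathsf b_vQ_v(\omega).$$
Summing over $\omega$ completes the induction.

A string $y$ is accepted exactly when some $v$ on the path has $y\in K_v$ and a successor extending $y$. There is at most one such $v$. The exits extending $y$ have $Q_v$-mass $q(y\mid Y_v)$, which proves (4). Those extending $yz$ have mass $q(y\mid Y_v)q_y(z)$. Hence $n(y,z)=m(y)q_y(z)$, and Lemma C.1 applies. ∎

**Proof of Theorem 4.2.** In each layer the scores $\mathsf a$ sum to at most $\sum_j\lambda_j=1$, and $\lambda_j\varphi\le\lambda_jAQ_v=\mathsf a_vQ_v$. So they satisfy Assum. 4.1.

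Suppose that $\mathsf b\ge\mathsf a$ on $\mathcal L_t$. Then $\rho\ge0$, so the second call is valid. Step 4 can be written as
$$W_{j+1}=W_j\Big(1-\sum_w\alpha'_w\Big)+\lambda_j\Big(1-\sum_w\alpha_w\Big).$$
Thus every $W_j\ge0$. It follows that $\mathsf b\ge\mathsf a$ on $\mathcal L_{t+1}$, and that the new scores sum to $1-W_{k+1}\le1$.

All targets passed to $S$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variable $W_j$ depends only on the candidates of $v_1,\dots,v_{j-1}$, so it is independent of those of $v_j$. By induction on $j$, we get $\mathbb E[W_j\mid\mathcal F_t]=\mu_j$, and Step 3 computes the true outgoing flow. Since $\mu_j\varphi'\le\rho$, this flow is at most $\mathsf b_vQ_v$.

Hence $\mathsf b$ satisfies Assum. 4.1, and Lemma C.2 gives losslessness. Only on-tree rows were used. Applying the lemma to both score systems gives dominance, since on a fully sampled tree $\Pr[t_{\mathsf{out}}\ge t]$ is the expected total score of layer $t$. ∎

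## D. Proof of Theorem 4.3(a)

### D.1. Construction of the Single-Step Verifier

Consider the usual flow network. The source feeds each candidate tuple with capacity equal to its probability, each tuple is joined to the exits it contains, and exit $\omega$ feeds the sink with capacity $c(\omega)$.

Since $d$ has no sampled sibling, no other candidate can take a value of $Y_d$. The right side of (2) is therefore an upper bound for every flow, and a flow that uses only $d$ attains it for all these values at once. Augment that flow to a maximum flow along shortest paths. Such paths never reduce the flow on an edge into the sink, so (2) is preserved. Thus $S^\star$ exists.

To compute it, split the candidates into independent random sets $C_1,\dots,C_k$ of size at most $s$. Each is a single draw or a group of siblings drawn without replacement. Scan these sets in order while holding one exit, or nothing ($\bot$). Let $\psi_i$ be the law of the held item after step $i$, with $\psi_0(\bot)=1$. For $\omega\in C$, let $g_i(h,C,\omega)\ge0$ be the probability of holding $h$, seeing $C_i=C$ and switching to $\omega$. Impose
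$$\sum_{\omega\in C}g_i(h,C,\omega)\le\psi_{i-1}(h)\Pr[C_i=C],$$
$$\psi_i(h)=\psi_{i-1}(h)-\sum_{C,\omega}g_i(h,C,\omega)+\sum_{h',\,C\ni h}g_i(h',C,h).$$
By independence, any solution is implemented by switching with probability $g_i(h,C,\omega)/(\psi_{i-1}(h)\Pr[C_i=C])$.

Conversely, the laws of all rules that select at most one candidate form a polytope. Each vertex is the unique maximizer of the expected weight, for some weights on the exits with $\bot$ having weight zero. The scan that keeps the heaviest item seen attains that maximum. By convexity, the possible $\psi_k$ fill the whole polytope.

We may therefore maximize $\sum_{\omega\ne\bot}\psi_k(\omega)$ subject to these constraints, $\psi_k\le c$ on exits, and (2). There are at most $N|\Sigma|$ exits, which gives the stated size. Multiplying the transition matrices of the realized sets gives the probabilities $\alpha_w$.

### D.2. Optimality

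Let $m$ belong to any rule that is lossless for $(p,q)$, and let $m^\star$ belong to RV with $S^\star$.

Any string that can be drafted has a unique parse. It stays in the root's skeleton or leaves through one exit. That exit determines the next skeleton, and so on. In particular, a possible value $y$ of $Y_{u_i}$ is drafted only when $Y_{u_i}=y$. The skeletons of $u_0,\dots,u_r,d$, taken over all their possible values, are pairwise disjoint.

*Path nodes.* For $i<r$, the node $u_i$ has one candidate, so
$$\mathsf b_{u_{i+1}}=\min\Big\{1,\ \frac{\mathsf b_{u_i}Q_{u_i}(\omega)}{\Pr[Y_{u_{i+1}}=\omega\mid Y_{u_i}]}\Big\}\quad\text{on }Y_{u_{i+1}}=\omega.$$
Each score is thus a function of the node's string. If $\omega$ follows the value $y$ of $Y_{u_i}$, then (4) gives
$$m^\star(\omega)=\min\{\Pr[Y_{u_{i+1}}=\omega],\ m^\star(y)q(\omega\mid y)\}.$$
By (3), $m$ satisfies the same relation with $\le$. By induction, $m\le m^\star$ at all values of $Y_{u_0},\dots,Y_{u_r}$.

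*Last candidates.* Fix a value $y$ of $Y_{u_r}$ with probability $\pi>0$. Given this value, the competing rule accepts at most one exit of $u_r$, and that exit must be a candidate. So $\omega\mapsto m(\omega)/\pi$ is the flow of a selection rule. By (3) and the previous step,
$$m(\omega)/\pi\le m^\star(y)q(\omega\mid y)/\pi=\mathsf b_{u_r}Q_{u_r}(\omega).$$
This flow is feasible in the network that $S^\star$ solves, so $\sum_\omega m(\omega)\le\sum_\omega m^\star(\omega)$. By (2), we also have $m(\omega)\le m^\star(\omega)$ at each value of $Y_d$.

*Fixed nodes.* Every remaining string $y'$ that can be drafted lies in the skeleton of some $u_i$ or of $d$, at a value $y$. By (3) and (4),
$$m(y')\le m(y)q(y'\mid y)\le m^\star(y)q(y'\mid y)=m^\star(y').$$

Summing over these three classes gives $\sum_{y\ne\varnothing}m(y)\le\sum_{y\ne\varnothing}m^\star(y)$. ∎

## E. Proof of Theorem 4.3(b)

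We construct strings $x_1,\dots,x_{2n}$ that compete with a string $g$. If half of the $x_i$ have a good continuation, an optimal rule must accept $g$ whenever $g$ is drafted and none of those continuations is. If no $x_i$ has a good continuation, the same behavior accepts $g$ too often. The two situations cannot be told apart without reading many rows.

### E.1. The Draft Model

Let $1\le n\le(|\Sigma|-3N-3)/2$ and $\epsilon=1/(64N^2)$. Name the following distinct tokens: $N$ *reserved* tokens, $2N$ *fillers*, $\xi_1,\dots,\xi_{2n}$, $\gamma$, $z$, and the last token $\#$ of $\Sigma$. Every draft row will give $\#$ zero mass, so it is never drafted.

Unspecified rows are the point mass on $z$. A non-leaf node with such a row always has a child with token $z$.

To *install* a distribution $\pi$ on non-reserved tokens at a node with $f$ fixed children, we set the row at its string as follows. Give weight $2$ to each of $f$ reserved tokens, add $\pi$, and normalize. The sampled children then draw from $\pi$. Any unspecified mass of $\pi$ is spread evenly over the fillers. We install only at *isolated* nodes, meaning that every non-root node on their path is fixed or is the only sampled child of its parent. No other node can carry the string of an isolated node.

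**Case A: there is a (C1) conflict.** Let $v$ be a shallowest parent of such a pair. It is isolated by minimality. Install the point mass on $z$ at its proper ancestors, so that $Y_v$ is deterministic. At $v$, install mass $\epsilon/n$ on each $\xi_i$ and mass $\epsilon$ on $\gamma$. Put $x_i=Y_v\xi_i$, $x_i^+=x_iz$ and $g=Y_v\gamma$. Call the construction *tight* if all sampled children of $v$ are non-leaves, and *slack* otherwise.

**Case B: there is no (C1) conflict.** Every sampled non-leaf is now the only sampled child of its parent, so all non-leaves are isolated. Take a conflict $(u,w)$, with parents $v\ne v'$ in $\mathcal T$.

No sampled child of $v$ or $v'$ is a proper ancestor of $u$ or $w$. Such a child would be a non-leaf, hence the only sampled child of its parent, hence $u$ or $w$ itself. Installing the point mass on $z$ at all proper ancestors of $u,w$ other than $v,v'$ therefore makes $Y_v$ and $Y_{v'}$ deterministic. Install mass $\epsilon/n$ on each $\xi_i$ at $v$, and mass $\epsilon$ on $\gamma$ at $v'$. Put $x_i=Y_v\xi_i$ and $g=Y_{v'}\gamma$.

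- If $w$ is a non-leaf, put $x_i^+=x_iz$ and call the construction *tight*.
- Otherwise (C3) holds. Let $u'$ be a shallowest sampled proper descendant of $u$, and let $y_i$ be the string of its parent when $Y_u=x_i$. Install mass $\epsilon$ on $z$ at each $y_i$, put $x_i^+=y_iz$, and call the construction *slack*.

In all cases, no string among $x_1,\dots,x_{2n},g$ extends another, and their proper prefixes are always drafted. Let $E_i$, $D_i$ and $G$ be the events that $x_i$, $x_i^+$ and $g$ are drafted. In a tight construction $D_i=E_i$, and $gz$ is drafted whenever $g$ is.

For $I\subset[2n]$ of size $n$, let $E_I$ and $D_I$ be the unions over $i\in I$, and put
$$\nu=\Pr[D_I],\qquad\beta=\Pr[G\setminus D_I],\qquad\kappa=\Pr[G\cap D_I].$$
These do not depend on $I$, because the events are symmetric in the indices.

**Lemma E.1.** *We have $\kappa\ge\epsilon^3$ and $2\nu+\beta\le1$. The event $F_I=E_{I^c}\setminus(G\cup D_I)$ has probability at most $\nu$ in a tight construction and at least $\nu$ in a slack one.*

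*Proof.* Consider the token classes $\{\xi_i\}_{i\in I}$, $\{\xi_i\}_{i\notin I}$, $\{\gamma\}$ and $\{z\}$ in the installed distributions that give them mass $\epsilon$. Even without replacement, filler mass at least $1/4$ remains at every draw. So a draw hits a given class with conditional probability at most $4\epsilon$, and at least $\epsilon$ if no earlier sibling hit it. This gives $\nu,\Pr[G]\le4N\epsilon$, and hence $2\nu+\beta\le1$. In a tight construction, $\Pr[F_I]\le\Pr[E_{I^c}]=\nu$.

In Case A, note that $(1-12\epsilon)^N\ge1/2$. Let one non-leaf draw from the class of $I$, another sibling draw $\gamma$, and the rest draw fillers. This shows $\kappa\ge\epsilon^2/2$. If the construction is slack, let a leaf draw from the class of $I^c$ and the rest draw fillers. This shows $\Pr[E_{I^c}]-\nu=\Pr[E_{I^c}\setminus D_{I^c}]\ge\epsilon/2$. A union bound over pairs of draws gives $\Pr[E_{I^c}\cap(G\cup D_I)]\le32N^2\epsilon^2=\epsilon/2$. Hence $\Pr[F_I]\ge\nu$.

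In Case B, $G$ is independent of the draws at and below $u$. We have $\Pr[G]\ge\epsilon$ and $\nu\ge\epsilon^2$, so $\kappa\ge\epsilon^3$. If the construction is slack, then $\Pr[F_I]=\epsilon(1-\Pr[G])\ge\epsilon/2\ge4N\epsilon^2\ge\nu$. ∎

### E.2. The Targets

For $|I|=n$ or $I=\varnothing$, the target $q^I$ picks one of the following *routes* and then emits $\#$ forever:

- for each $i$, with probability $\nu/n$, the route $x_i^+$ if $i\in I$ and the route $x_i$ otherwise;
- with probability $\beta$, the route $g$, which in a tight construction is replaced by $gz$ with conditional probability $1/2$;
- with the remaining probability, the empty route.

Rows at strings of zero probability are the point mass on $\#$. Thus $q^I$ and $q^\varnothing$ differ only at strings that extend some $x_i$ with $i\in I$.

**Lemma E.2.** *Let $|I|=n$. If a rule is lossless for $(p,q^I)$ and falls $R_I$ below $\mathsf{OPT}(p,q^I)$, then*
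$$\Pr[G\setminus D_I\text{ occurs and }g\text{ is not accepted}]\le2R_I.$$

*Proof.* We first build a reference rule by coupling the route with the draft.

- On $D_I$, choose uniformly among the drafted $x_i^+$ with $i\in I$.
- On $G\setminus D_I$, choose the route through $g$, using a fresh fair coin in a tight construction.
- On a portion of $F_I$ of probability $\min\{\nu,\Pr[F_I]\}$, selected by an independent coin, choose uniformly among the drafted $x_i$ with $i\notin I$.
- On the remaining outcomes, give the routes $x_i$ with $i\notin I$ their missing mass, and otherwise choose the empty route.

By symmetry and Lemma E.1, the route has the correct law. The rule outputs the longest drafted prefix of the $\#$-padded route, followed by its next token. This output ends in $\#$ or equals some $x_i$ with $i\notin I$. Its target continuation is then deterministic and reproduces the padded route, so the rule is lossless.

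*Slack construction.* The reference rule always accepts the whole route. It attains the bound $m(y)\le q^I(y)$ from (3) at every $\#$-free string. Hence $R_I$ is the sum of the nonnegative deficits $q^I(y)-m(y)$ over these strings. In particular $R_I\ge\Delta_1+\Delta_2$, where
$$\Delta_1=\nu-\sum_{i\in I}m(x_i^+),\qquad\Delta_2=\beta-m(g).$$
The strings $x_i^+$ with $i\in I$ are accepted only on $D_I$, so the probability of accepting $g$ on $D_I$ is at most $\Delta_1$. The probability of accepting it on $G\setminus D_I$ is therefore at least $\beta-\Delta_2-\Delta_1\ge\beta-R_I$.

*Tight construction.* Give weight $2$ to $x_i$ for $i\in I$, weight $3/2$ to $g$, and weight $1$ to the other $x_i$. Let $C$ be the sum of $q^I(y)$ over the distinct nonempty proper prefixes $y$ of these strings. By (3), every lossless rule has
$$\mathbb E[t_{\mathsf{out}}]\le C+\mathbb E[\text{weight of the accepted weighted string}],$$
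where the weight is zero if none is accepted. The reference rule attains equality and always accepts a heaviest drafted weighted string, if there is one. On $G\setminus D_I$, any choice other than $g$ loses weight at least $1/2$. ∎

### E.3. Indistinguishability

Take a verifier that is lossless for all the targets above, and run it on $q^\varnothing$. Since $m(g)\le\beta=\Pr[G]-\kappa$, the string $g$ is drafted but not accepted with probability at least $\kappa$.

Let $J$ be the set of indices $i$ such that $x_i$ is drafted or the verifier reads a row at an extension of $x_i$. If $|J|\le n$, some $I$ of size $n$ is disjoint from $J$. For each fixed $I$, the event $J\cap I=\varnothing$ excludes $D_I$. On this event, the run on $q^I$ with the same draft and random seed is identical to the run on $q^\varnothing$. Lemma E.2 and a union bound give
$$\epsilon^3\le\kappa\le\Pr_{q^\varnothing}[|J|>n]+2\sum_{|I|=n}R_I.\tag{5}$$

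For item 2, take $n=\lfloor(|\Sigma|-3N-3)/2\rfloor$. An optimal verifier has every $R_I=0$. By (5), with probability at least $\epsilon^3$ it reads at least $n-N$ off-tree rows of $q^\varnothing$.

For item 1, take $n=N$. An on-tree verifier has $|J|\le N$, so some $R_I$ is at least $\delta(N):=\epsilon^3/(2\cdot4^N)$.

It remains to show that the optimum for any one pair $(p,\hat q)$ is attained by an on-tree verifier that is lossless for every pair. For draft models other than $p$, use RV. For $p$, run an optimal rule for $\hat q$, which requires no access to the actual target $q$. Then pass its output through standard speculative sampling. At prefix $y$, keep the next token $x$ with probability $\min\{1,q_y(x)/\hat q_y(x)\}$. At the first failure, replace it by a sample proportional to $(q_y-\hat q_y)_+$ and stop. The last emitted token is the corrected token.

Only drafted prefixes are read. By Lemma C.1 for $\hat q$, given that $y$ is accepted in this procedure, the proposed next token has law $\hat q_y$. The emitted token therefore has law $q_y$, and Lemma C.1 gives losslessness for $q$. When $q=\hat q$, no token is replaced, so the optimum is attained. ∎

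## F. Proof of Proposition 5.1

Let $p_\varnothing=q_\varnothing$ be a point mass. At all other strings, let $p$ be uniform on $\Sigma$ and $q$ uniform on a fixed subset $\Gamma$ of density $\theta$. All first-layer scores are $1/K$. LV accepts a second token with probability $\theta$, which gives its bound.

Call weights $c_1,\dots,c_K\ge0$ *even* if $\max_j|\sum_{i\le j}c_i-j/K|\to0$ in probability as $K\to\infty$. We show by induction that the RV scores of each layer are even. This holds for the first layer.

Suppose that it holds for the scores $\mathsf b_j$ of layer $t<H$. The multipliers $\lambda_j$ are uniform on the chains whose tokens $2,\dots,t$ lie in $\Gamma$, provided there is such a chain. Each chain has this property independently with probability $\theta^{t-1}$, so $\lambda$ is even by the law of large numbers.

Fix $\eta>0$ and $K\ge1/\eta$. Condition on $\mathcal F_t$, on the event that the partial sums of both $\mathsf b$ and $\lambda$ stay within $\eta$ of $j/K$. This event has probability tending to one. On it, $\mathsf b_j,\lambda_j\le3\eta$, and $\lambda-\mathsf b$ sums to at most $4\eta$ over any interval of indices.

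The residual $\rho$ at node $j$ is a multiple of the target row, with mass at most $3\eta$. If $\mu_j\ge3\eta/\theta$, the second target $\rho/\mu_j$ is pointwise at most the draft row, so an exact $S$ routes all of it. In that case $\mu_{j+1}=\mu_j+\lambda_j-\mathsf b_j$. In all cases $\mu_{j+1}\le\mu_j+\lambda_j$. Starting from the last index at which $\mu$ was below $3\eta/\theta$, we obtain
$$\mu_j\le3\eta/\theta+3\eta+4\eta\le10\eta/\theta\quad\text{for all }j.$$

The first $j$ scores of layer $t+1$ sum to $\sum_{i\le j}\lambda_i-W_{j+1}$, where $W_{j+1}\ge0$ has conditional mean $\mu_{j+1}$. Since $\eta$ is arbitrary, Markov's inequality shows that the first $\lfloor xK\rfloor$ scores have a sum converging in probability to $x$, for each $x\in[0,1]$. Monotonicity in $x$ makes the convergence uniform, which completes the induction.

By Lemma C.2, $\Pr[t_{\mathsf{out}}=H]=\mathbb E\sum_{v\in\mathcal L_H}\mathsf b_v\to1$. ∎
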